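\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{framed}

\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\p}{\mathsf{p}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\begin{document}
\begin{frontmatter}

\title{Data-Driven and Model-Based Security Indices:
A Short Proof of the Equivalence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The security index of an actuator or sensor is the size of the smallest
perfectly undetectable attack in which it takes part.
Shinohara, Johansson, and Sandberg defined a version of this index from
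noise-free input/output data, using windows of length $2L$.
For a linear time-invariant system of order $n$, they showed that it equals the
model-based index if $L\geq n$ and the recorded input is persistently exciting
of order $n+2L$.
Their proof rests on Willems' fundamental lemma.
We give a short proof that needs only the Cayley--Hamilton theorem.
The idea is that passing an attack through the characteristic polynomial of the
system keeps its set of components and makes its windows explicit combinations
of the data.
The controllability, observability, and rank assumptions of the original paper
are not used.
\end{abstract}

\begin{keyword}
Security index, data-driven method, linear systems, persistent excitation
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{section:introduction}

An operator who can protect only some components of a control system needs to
know which ones are easiest to attack unnoticed.
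The \textit{security index} measures this by counting the components that an
adversary has to control.
It originated in state estimation for power networks \citep{Sandberg2010} and
was later carried over to dynamical systems \citep{Sandberg2016}.
We consider the index $\delta(i)$ of \citep{Milosevic2020,Gracy2021}, the size
of the smallest perfectly undetectable attack that uses component $i$.

\citet{Shinohara2025} defined a counterpart $\rho(i)$ from windows of length
$2L$ of noise-free input/output (I/O) data.
Their main theorem states that $\delta(i)=\rho(i)$ for a linear time-invariant
system of order $n$, provided that $L\geq n$ and the recorded input is
persistently exciting of order $n+2L$.
They take the system to be controllable and observable, with an input matrix of
full column rank.

Their proof has two substantial ingredients.
The first is the fundamental lemma \citep{Willems2005}, which uses
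controllability to represent every window of an attack by the data.
The second is the joining of overlapping windows into one trajectory, which
uses observability to match their states; see \citep[Lemma~3]{Markovsky2005}
and \citep[Proposition~4]{Berberich2020}.
Quoting both results gives a brief derivation, but leaves the work inside them.
We therefore ask:
\textit{Can the equality of the two indices be proved directly, without either
ingredient?}

We show that it can. Our contributions are the following.
\begin{enumerate}
\item We prove the theorem, with the same conditions on $L$ and on the
excitation, from two elementary properties of one scalar filter.
No state is reconstructed, no rank condition has to be established, and
infeasible problems need no separate treatment.
\item The proof makes no assumption on the system matrices, and it separates
the two conditions: $L\geq n$ gives $\delta(i)\leq\rho(i)$, and excitation of
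order $n+2L$ gives $\rho(i)\leq\delta(i)$.
\end{enumerate}

The filter is the characteristic polynomial, and its use to eliminate the state
is classical.
Property (b) in our proof is a form of an identity of \citet{Green1986}, also
stated in \citep[Lemma~II.1]{Berberich2023}.
The same elimination appears in the proofs of the fundamental lemma in
\citep{vanWaarde2020,Yu2021,Berberich2023}.
The last of these is closest to our argument.
It filters the recorded states and inputs, uses controllability to show that a
state/input data matrix has full row rank, and then represents arbitrary
trajectories.
What we add is to filter the \textit{attack} as well.
The index depends only on supports, and the filter preserves them, so the rank
argument can be omitted.
The same two properties of the filter also replace the matching of states.

Section~\ref{section:problem} sets out the models and the index $\delta(i)$.
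Section~\ref{section:data-driven} recalls $\rho(i)$ and proves the theorem, and
Section~\ref{section:conclusion} closes the paper.

\subsubsection{Notation.}
We write $\Z^+$ for the non-negative integers, and all intervals are intervals
of integers.
The operator $\col$ stacks vectors, $0_s$ is the zero vector of length $s$, and
$\im M$ is the column space of $M$.
For a signal $v$ and an interval $J=[a,b]$, let
$v^J\triangleq\col(v(a),\ldots,v(b))$.
The \textit{support} $\supp v$ is the set of indices $j$ for which the entry
$v_j$ is not identically zero.
A signal on $\Z$ is \textit{causal} if it vanishes at all negative times;
signals on $\Z^+$ are identified with causal signals.
For a signal $v$ on $[0,N-1]$ and $1\leq q\leq N$, the Hankel matrix of depth
$q$ is
\begin{align*}
\cH_q(v)\triangleq
\begin{bmatrix} v^{[0,q-1]} & v^{[1,q]} & \cdots & v^{[N-q,N-1]}\end{bmatrix}.
\end{align*}
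We call $v$ \textit{persistently exciting of order $q$} when this matrix has
full row rank.

\section{Problem Formulation}
\label{section:problem}

This section recalls the setting of \citep{Shinohara2025}, leaving out its
assumptions on the system matrices.

\subsection{System Model and Data Representation}

The plant is
\begin{align}
\label{eq:system}
x(k+1)=Ax(k)+Bu(k),\quad y(k)=Cx(k),
\end{align}
with $x(k)\in\R^n$, $u(k)\in\R^m$, and $y(k)\in\R^p$.
A signal $w=\col(u,y)$ is a \textit{trajectory} on an interval $J$ if some
state sequence satisfies (\ref{eq:system}) for all $k\in J$.

\begin{assumption}
\label{assumption:data}
A trajectory $\bar w=\col(\bar u,\bar y)$ on $[0,N-1]$ has been recorded, while
$A$, $B$, and $C$ are not known.
\end{assumption}

The columns of $\cH_q(\bar w)$ are segments of a trajectory.
Hence, by linearity and time invariance alone, for any interval $J$ of length
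$q$,
\begin{align}
\label{eq:linearity}
w^J\in\im\cH_q(\bar w)~\Longrightarrow~w\text{ is a trajectory on }J.
\end{align}

\subsection{Attack Model}

An attack $a=\col(u^a,y^a)$ adds $u^a(k)\in\R^m$ to the input and
$y^a(k)\in\R^p$ to the measurement.

\begin{assumption}
\label{assumption:protected}
The set $\cS$ of the last $\nu\in[0,p]$ sensors is protected, so every attack
has $y^a_\cS\equiv0$.
\end{assumption}

Equivalently, every attack satisfies
$\supp a\subseteq\I\triangleq\{1,\ldots,m+p-\nu\}$.
A nonzero attack is \textit{perfectly undetectable} if it leaves the
measurement unchanged at all times.
By linearity, this can be tested with zero initial state and zero nominal
input.

\subsection{Model-Based Security Index}

For $i\in\I$, the index of \citep{Milosevic2020,Gracy2021} is the following
minimum over attacks on $\Z^+$.
\begin{framed}
\vspace{-3mm}
\begin{align*}
\text{(P0):}\quad\delta(i)&\triangleq\min_a~|\supp a|\\
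\text{s.t.}\quad x(k+1)&=Ax(k)+Bu^a(k),\quad\forall k\in\Z^+,\\
0&=Cx(k)+y^a(k),\quad\forall k\in\Z^+,\\
x(0)&=0,\qquad a_i\not\equiv0.
\end{align*}
\end{framed}
Throughout, a minimum over the empty set is $+\infty$.

\section{Data-driven Security Index}
\label{section:data-driven}

We now state the data-driven problem of \citep{Shinohara2025} and prove their
equivalence theorem.

\subsection{Definition}

Fix an integer $L\geq1$ with $2L\leq N$, and split the Hankel matrices into
past and future halves of $L$ block rows each:
\begin{align*}
\begin{bmatrix}U^\p\\U^\f\end{bmatrix}\triangleq\cH_{2L}(\bar u),\qquad
\begin{bmatrix}Y^\p\\Y^\f\end{bmatrix}\triangleq\cH_{2L}(\bar y).
\end{align*}
Let $L^\f_j$ consist of the $L$ rows of $U^\f$ or $Y^\f$ that record the $j$th
entry of $\bar w$, and let $Y^\f_\cS$ consist of the rows of $Y^\f$ that record
protected sensors.
Form $H$ by deleting the last block row from each of the two Hankel matrices
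and stacking the results.
Form $T$ in the same way by deleting the first block rows.
For $i\in\I$, the data-driven index is the following minimum over sequences
$g:\Z^+\to\R^{N-2L+1}$.
\begin{framed}
\vspace{-3mm}
\begin{align*}
\text{(P1):}\quad\rho(i)\triangleq\min_g~
\left|\{j\in\I:L^\f_jg\not\equiv0\}\right|
\end{align*}
\vspace{-4mm}
\begin{subequations}
\begin{align}
\text{s.t.}\quad U^\p g(0)&=0,\quad Y^\p g(0)=0,\label{eq:anchor}\\
Y^\f_\cS g(k)&=0,\quad\forall k\in\Z^+,\label{eq:protected}\\
Hg(k+1)&=Tg(k),\quad\forall k\in\Z^+,\label{eq:shift}\\
L^\f_ig&\not\equiv0.\label{eq:active}
\end{align}
\end{subequations}
\end{framed}

\subsection{Equivalence between $\delta(i)$ and $\rho(i)$}

The following is Theorem~1 of \citep{Shinohara2025}, here for arbitrary $A$,
$B$, and $C$.

\begin{thm}
\label{theorem:equivalent}
Under Assumptions~\ref{assumption:data} and~\ref{assumption:protected}, let
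$L\geq n$ and let $\bar u$ be persistently exciting of order $n+2L$.
Then $\delta(i)=\rho(i)$ for all $i\in\I$, the value $+\infty$ included.
\end{thm}

\begin{pf}
\textit{Step 1: The two problems in terms of signals.}
Put $J_k\triangleq[k-L,k+L-1]$ for $k\in\Z$.
Let $\cB$ be the set of causal signals $\col(u,y)$ in which $y$ is the response
of (\ref{eq:system}) to $u$ from $x(0)=0$.
These are trajectories on all of $\Z$, with $x(k)=0$ for $k\leq0$.
Let $\cD$ be the set of causal signals $w$ with
$w^{J_k}\in\im\cH_{2L}(\bar w)$ for all $k\in\Z^+$.
Then
\begin{align*}
\delta(i)&=\min\{|\supp w|:w\in\cB,~i\in\supp w\subseteq\I\},\\
\rho(i)&=\min\{|\supp w|:w\in\cD,~i\in\supp w\subseteq\I\}.
\end{align*}
The first formula is (P0) with $w=\col(u^a,-y^a)$.
For the second, (\ref{eq:shift}) says that the vectors $\cH_{2L}(\bar w)g(k)$
are the windows $w^{J_k}$ of a single signal $w$, and (\ref{eq:anchor}) says
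that $w$ vanishes on $[-L,-1]$.
Extended by zero, the signals so obtained are exactly the members of $\cD$.
The future halves of these windows cover $\Z^+$, so (\ref{eq:protected}) and
(\ref{eq:active}) read $i\in\supp w\subseteq\I$, and the cost is then
$|\supp w|$.

\textit{Step 2: The filter.}
Write $\det(zI-A)=\sum_{s=0}^nc_sz^{n-s}$, where $c_0=1$, and define
\begin{align*}
(Fw)(k)\triangleq\sum_{s=0}^nc_s\,w(k-s).
\end{align*}
This linear map has two properties.
\begin{enumerate}
\item[(a)] \textit{If $w$ is causal, then so is $Fw$, and
$\supp Fw=\supp w$.}
Indeed, $F$ acts entrywise, and $(Fw)_j(t)=w_j(t)$ at the first time $t$ with
$w_j(t)\neq0$.
\item[(b)] \textit{If $w$ and $v$ are trajectories on $[k-n,k]$ with the same
input there, then $(Fw)(k)=(Fv)(k)$.}
Indeed, if $\xi$ is the difference of their states at time $k-n$, then
$(w-v)(k-s)=\col(0_m,CA^{n-s}\xi)$ for $s\in[0,n]$, and
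$\sum_sc_sA^{n-s}=0$ by the Cayley--Hamilton theorem.
\end{enumerate}
We will show that
\begin{align}
\label{eq:sandwich}
F\cB\subseteq\cD\subseteq\cB.
\end{align}
By (a), the same supports then occur in $\cB$ and in $\cD$, so the two minima
in Step~1 are equal.

\textit{Step 3: $\cD\subseteq\cB$.}
Let $w\in\cD$, and let $v\in\cB$ have the same input.
For $k\in\Z^+$, the condition $L\geq n$ gives $[k-n,k]\subseteq J_k$, so $w$ is
a trajectory on $[k-n,k]$ by (\ref{eq:linearity}).
By (b), the causal signal $F(w-v)$ is zero.
By (a), $w=v\in\cB$.

\textit{Step 4: $F\cB\subseteq\cD$.}
Let $w=\col(u,y)\in\cB$ and $k\in\Z^+$, and put $J\triangleq[k-L-n,k+L-1]$.
By persistent excitation, $u^J=\cH_{n+2L}(\bar u)h$ for some $h$.
Define $v$ on $J$ by $v^J\triangleq\cH_{n+2L}(\bar w)h$.
It is a trajectory by (\ref{eq:linearity}), and its input is that of $w$.
Applying (b) at each time in $J_k$ gives
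\begin{align*}
(Fw)^{J_k}=(Fv)^{J_k}=\sum_{s=0}^nc_s\,v^{J_{k-s}}.
\end{align*}
Every term lies in $\im\cH_{2L}(\bar w)$, since the Hankel structure gives
$v^{J_{k-s}}=\cH_{2L}(\bar w)\col(0_{n-s},h,0_s)$.
Hence $Fw\in\cD$. \qed
\end{pf}

The filter depends on the unknown matrix $A$, but it appears only in the proof.
Problem (P1), and the algorithm given for it in \citep{Shinohara2025}, still
involve nothing but the data.

\begin{rem}
Step~3 does not use excitation, and Step~4 does not use $L\geq n$.
Thus, under Assumptions~\ref{assumption:data} and~\ref{assumption:protected},
the condition $L\geq n$ alone gives $\delta(i)\leq\rho(i)$, and excitation of
order $n+2L$ alone gives $\rho(i)\leq\delta(i)$.
In particular, when $L\geq n$, poorly excited noise-free data can err only by
making a component look safer than it is.
\end{rem}

\begin{rem}
Any monic polynomial of degree $r$ that annihilates $A$ can serve as the
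filter.
The same proof then gives $\delta(i)=\rho(i)$ whenever $L\geq r$ and $\bar u$
is persistently exciting of order $r+2L$.
For the fundamental lemma itself, the use of the minimal polynomial and a
version without controllability are found in \citep[Theorem~1]{Yu2021}.
\end{rem}

\section{Conclusion}
\label{section:conclusion}

For noise-free data with $L\geq n$ and persistent excitation of order $n+2L$,
we derived the equality $\delta(i)=\rho(i)$ of \citep{Shinohara2025} from the
inclusions (\ref{eq:sandwich}).
Both inclusions come from one filter, which preserves supports and removes the
dependence on the state.
The argument relies on exact zeros and therefore does not cover noisy data.

\end{document}
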